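\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\alt}{alt}

\title[The cost of global approximation]{The cost of global approximation by two-layer neural networks with ReLU activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hatano, Ikeda, Ishikawa and Sawano showed that two-layer ReLU networks approximate every continuous function on $\R$ with asymptotic slopes to within $\eps(1+|x|)$. This fails in two or more variables, and we determine what replaces it. On the ball of radius $R$, the width needed for this error is bounded if $\eps$ is above an explicit threshold, and has exact order $\log R$ if $\eps$ is below it. For every piecewise linear target with a positive threshold, the width has exact order $\eps^{-2k/(k+3)}\log R$ for small $\eps$ and large $R$. Here $k$ is an even integer determined by the target at infinity, and $k=2\lfloor d/2\rfloor$ for $\max(0,x_1,\dots,x_d)$. The lower bounds place no restriction on the weights.
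\end{abstract}

\maketitle

\section{Introduction}

A two-layer neural network is a linear combination of units, each of which applies a fixed activation function to an affine function of the input. The classical universality theorems (\cite{Cybenko,Funahashi,LLPS}) give such a network close to a continuous target on a prescribed compact set. They do not say how the network must grow when the set grows.

Our activation is $\ReLU(t):=\max(t,0)$. The networks of width at most $n$ on $\R^d$ form the set
\[
\X_n:=\Big\{\ell(x)+\sum_{i=1}^n c_i\ReLU(a_i\cdot x+b_i)\,:\,\ell\text{ affine},\ a_i\ne0,\ b_i,c_i\in\R\Big\},
\]
and $\X:=\bigcup_n\X_n$. The affine term is only a convenience, since four units represent it. Let
\[
\Y:=\Big\{f\in{\rm C}(\R^d)\,:\,\lim_{r\to\infty}\frac{f(r\theta)}{1+r}\text{ exists uniformly in }\theta\in\Sp^{d-1}\Big\}
\]
with the norm
\[
\|f\|_\Y:=\sup_{x\in\R^d}\frac{|f(x)|}{1+|x|}.
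\]
Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS} proved that $\X$ is dense in $\Y$ when $d=1$. To measure how much of this survives for $d\ge2$, we put $B_R:=\{|x|\le R\}$ and
\[
W(f,\eps,R):=\min\{n\,:\,|f(x)-N(x)|\le\eps(1+|x|)\text{ on }B_R\text{ for some }N\in\X_n\}.
\]
By their theorem, $W$ is bounded in $R$ when $d=1$. In general the answer depends on the odd part of $f$ at infinity. For $f\in\Y$ set
\begin{gather*}
f_\infty(x):=\lim_{r\to\infty}\frac{f(rx)}r,\qquad
h_f(x):=\frac{f_\infty(x)-f_\infty(-x)}2,\\
\delta(f):=\min_{w\in\R^d}\max_{|x|=1}|h_f(x)-w\cdot x|.
\end{gather*}
When $d=1$, the function $h_f$ is linear and $\delta(f)=0$.

\begin{theorem}\label{thm:threshold}
Let $f\in\Y$. If $\eps>\delta(f)$, then $W(f,\eps,R)$ is bounded in $R$. If $0<\eps<\delta(f)$, then there are $c,C>0$, depending on $f$ and $\eps$, such that
\[
c\log R\le W(f,\eps,R)\le C\log R
\]
for all large $R$.
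\end{theorem}

The main result gives the dependence on $\eps$ for all continuous piecewise linear functions with finitely many pieces, that is, for all functions computed by ReLU networks of any depth. We call them piecewise linear for short. They belong to $\Y$.

\begin{theorem}\label{thm:main}
Let $f$ be piecewise linear on $\R^d$ with $\delta(f)>0$. Let $k$ be the least integer such that $h_f$ is a linear combination of maxima of $k+1$ linear functions. Then $k$ is even and $2\le k\le d$. There are $c,C,\eps_0>0$, depending only on $f$, such that for $0<\eps\le\eps_0$,
\begin{equation}\label{eq:main}
c\,\eps^{-\frac{2k}{k+3}}\log R\le W(f,\eps,R)\le C\,\eps^{-\frac{2k}{k+3}}\log R .
\end{equation}
The lower bound holds for $R\ge\eps^{-65}$, and the upper bound for $R\ge R_0(f,\eps)$.
\end{theorem}

\begin{theorem}\label{thm:max}
Let $d\ge2$ and $f(x)=\max(0,x_1,\dots,x_d)$. Then $k=2\lfloor d/2\rfloor$, and both bounds in \eqref{eq:main} hold for $0<\eps\le\eps_0$ and $R\ge\eps^{-65}$.
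\end{theorem}

Thus the only exponents that occur are $\frac45,\frac87,\frac43,\frac{16}{11},\dots$. For the maximum, $d=2,3$ share the exponent $\frac45$, and $d=4,5$ share the exponent $\frac87$. For large $n$, the best network of width $n$ follows $\max(0,x_1,x_2)$ with accuracy $\eps$ up to a radius $\exp(\Theta(\eps^{4/5}n))$ and no further. The number $65$ is not optimized, and we make no claim at $\eps=\delta(f)$.

We close the section with the earlier work. The theorem of \cite{HIIS} was extended to powers of ReLU, still in one variable, in \cite{HIIS2}. Density theorems in several variables for targets that are negligible against the weight at infinity are in \cite{NS,vN}. Mhaskar and Poggio \cite{MP} used a norm equivalent to $\|\cdot\|_\Y$. The passage to the sphere, from which Lemma \ref{lem:dist} follows at once, is taken from \cite{Bach,MP}. Bamberger, Heckel and Krahmer \cite{BHK} proved that two-layer ReLU networks cannot approximate all positively homogeneous functions on the whole space. The theorems above turn this obstruction into matching bounds on the width. For the maximum on a fixed cube, lower bounds in $L^2$ were proved in \cite{SRV}. The integer $k$ can be computed by the algorithm of \cite{KPS}.

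The exponent $2k/(k+3)$ also governs the approximation of zonoids in $\R^{k+1}$ by zonotopes. There the lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM}, and the upper bound to Matou\v sek \cite{Mat} and Siegel \cite{Siegel}. Those results concern integrals of units against finite measures, for which $\delta(f)=0$. We borrow the spherical harmonic method of \cite{BLM} and the partial coloring method of \cite{Mat,Siegel}, and each needs a supplement. For the lower bound we must control a network with arbitrary weights outside $B_R$ (Lemma \ref{lem:ext}). For the upper bound we need a quadrature whose errors can be summed over all scales without loss (Lemma \ref{lem:quad}). Plane wave expansions with the kernel $t\log|t|$, which we also use, are classical \cite{GS}.

\section{Proof of the main theorems}

Constants $c,C$ may change from line to line. They may depend on the dimension and on the target, but not on $\eps$, $R$ or the network, unless we say otherwise. A function on the input space is called homogeneous if it is positively homogeneous of degree one. For $x\in\R^k$ we write $x=(x',x_k)$. Since $2\ReLU(t)=t+|t|$, we may write units as $|a\cdot x+b|$.

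\subsection{Passage to the sphere}

\begin{definition}
For $f\in{\rm C}(\R^d)$ and $(x,t)\in\Sp^d$ with $t\ne0$, put $Af(x,t):=|t|f(x/t)$.
\end{definition}

The function $Af$ is even, and $\|f\|_\Y\le\|Af\|_\infty\le\sqrt2\|f\|_\Y$. The operator $A$ maps $|a\cdot x+b|$ to $|a\cdot x+bt|$. The cosine transform
\[
\mathcal C\Psi(a,b):=\int_{\Sp^d}|a\cdot x+bt|\,\Psi(x,t)
\]
multiplies spherical harmonics of even degree $j$ by nonzero numbers of size comparable to $(1+j)^{-(d+3)/2}$; see \cite{BLM} or \cite[Section 3.4]{Groemer}. Hence every smooth even $\varphi$ on $\Sp^d$ can be written, with a smooth even $\Psi$, as
\begin{equation}\label{eq:cos}
\varphi=\mathcal C\Psi,\qquad\|\Psi\|_{L^2}\le C\|\varphi\|_{H^{(d+3)/2}}.
\end{equation}

\begin{lemma}\label{lem:dist}
For $f\in\Y$, the function $f-h_f$ lies in the closure of $\X$, and the distance from $f$ to $\X$ is $\delta(f)$.
\end{lemma}

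\begin{proof}
As $(f-h_f)_\infty$ is even, $A(f-h_f)$ extends continuously to $\Sp^d$. Approximate it by a smooth even $\varphi$, and replace $\mathcal C\Psi$ in \eqref{eq:cos} by a Riemann sum. This proves the first claim and shows that the distance is at most $\delta(f)$. Conversely, for $N\in\X$ the function $h_N$ is linear, and $|h_f-h_N|\le\|f-N\|_\Y$ on $\Sp^{d-1}$.
\end{proof}

This proves the first assertion of Theorem \ref{thm:threshold}. To treat odd functions we use
\[
L(t):=t\log|t|,\qquad\sigma(t,b):=t+\tfrac12(|t-b|-|t+b|)\quad(b>0).
\]
We have $\sigma(t,b)=0$ for $|t|\le b$, and $|\sigma(t,b)-t|\le b$ for all $t$. Moreover,
\begin{equation}\label{eq:L}
\Big|L(t)-(1+\log\eta)t-\int_\eta^\infty\sigma(t,b)\frac{db}b\Big|\le\eta\qquad(t\in\R,\ \eta>0).
\end{equation}
Indeed, the expression inside the bars is odd in $t$. It equals $-\eta$ for $t\ge\eta$, and $t\log(t/\eta)-t$ for $0<t\le\eta$.

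\subsection{Piecewise linear functions}

Let $\PP_k$ be the span of the maxima of $k+1$ linear functions. Wang and Sun \cite{WS} proved that every piecewise linear $f$ on $\R^d$ is a linear combination of maxima of $d+1$ affine functions. It follows that $f-f_\infty$ is bounded. It also follows that a homogeneous piecewise linear function of $k$ linear forms belongs to $\PP_k$.

Let $\alt(z_0,\dots,z_k):=z_{(0)}-z_{(1)}+\dots+(-1)^kz_{(k)}$, where $z_{(0)}\ge\dots\ge z_{(k)}$ is the decreasing rearrangement. Almost everywhere,
\[
\partial_i\alt=\prod_{j\ne i}\sgn(z_i-z_j),\qquad\partial_i\max=\prod_{j\ne i}\frac{1+\sgn(z_i-z_j)}2 .
\]
Expanding the second product gives
\begin{equation}\label{eq:alt}
\max(z_0,\dots,z_k)=2^{-k}\sum_{\emptyset\ne J\subset\{0,\dots,k\}}\alt\big((z_j)_{j\in J}\big).
\end{equation}
Put $g_k(x):=\alt(0,x_1,\dots,x_k)$. Then $\alt(z)=g_k(z_1-z_0,\dots,z_k-z_0)+\kappa z_0$, where $\kappa=1$ for even $k$ and $\kappa=0$ for odd $k$. By \eqref{eq:alt} and induction, $\PP_k$ is spanned by the linear functions and the functions $g_j\circ P$ with $1\le j\le k$ and $P$ linear.

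The function $g_j$ is odd for even $j$ and even for odd $j$. So an odd element of $\PP_k$ needs only the terms with $j$ even. This proves that $k$ in Theorem \ref{thm:main} is even and that $2\le k\le d$.

Let $k\ge2$, let $\psi\in{\rm C}^\infty_{\rm c}((-1,1)^{k-1})$, and let $K$ be $L$ or $|\cdot|$. For $0<\eta<1$ set
\[
I_\eta(x):=\int_{\min_i|u_i|>\eta}K(u\cdot x'+x_k)\frac{\psi(u)}{u_1\cdots u_{k-1}}\,du\qquad(x\in\R^k).
\]
If $F$ is H\"older continuous of order $\frac12$ on the cube, then its part that is odd in every variable is $O(\min_i|u_i|^{1/2})$. Therefore $\int_{\min|u_i|>\eta}F(u)(u_1\cdots u_{k-1})^{-1}du$ converges as $\eta\to0$, with remainder $O(\eta^{1/3})$. We combine this with the identity
\begin{equation}\label{eq:scale}
L(a\cdot x)=|x|L(a\cdot x/|x|)+(a\cdot x)\log|x|.
\end{equation}
It follows that $I:=\lim_{\eta\to0}I_\eta$ exists, and that there are vectors $z_\eta$ with
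\begin{equation}\label{eq:trunc}
\big|I(x)-I_\eta(x)-(z_\eta\cdot x)\log|x|\big|\le C\eta^{1/3}|x|,\qquad|z_\eta|\le C\eta^{1/3}.
\end{equation}
If $K=|\cdot|$, then $z_\eta=0$. We call $I$ a \emph{standard integral} on $\R^k$ with kernel $K$.

\begin{lemma}\label{lem:rep}
Let $k\ge2$. Then $g_k$ is an affine function plus a finite sum of functions $I\circ T$, where $T\in{\rm GL}_k(\R)$ and $I$ is a standard integral. The kernel is $L$ for even $k$ and $|\cdot|$ for odd $k$. Moreover, with $\xi_0:=-\xi_1-\dots-\xi_k$, the Fourier transform $\widehat{g_k}$ is a nonzero multiple of $(\xi_0\xi_1\cdots\xi_k)^{-1}$ on $\{\xi_0\xi_1\cdots\xi_k\ne0\}$.
\end{lemma}

\begin{proof}
We have $(\partial_1+\dots+\partial_k)g_k=\kappa-\prod_i\sgn(-x_i)$. Hence, on $\{\xi_0\ne0\}$, the distribution $\widehat{g_k}$ is a nonzero multiple of $\xi_0^{-1}\bigotimes_{i=1}^k{\rm p.v.}\,\xi_i^{-1}$. This gives the last claim.

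At every $\xi\ne0$, at least two of $\xi_0,\dots,\xi_k$ are nonzero. Take a smooth partition of unity $(\chi_{ij})$ on projective space, subordinate to the sets $\{\xi_i\xi_j\ne0\}$ with $i\ne j$. We show that each $\chi_{ij}\widehat{g_k}$ agrees off the origin with the Fourier transform of some $I\circ T$.

The permutations of $z_0,\dots,z_k$ act linearly on $x=(z_i-z_0)_{i=1}^k$. They change $g_k$ by linear functions and permute $\xi_0,\dots,\xi_k$. So we may assume $(i,j)=(0,k)$. Then
\begin{equation}\label{eq:piece}
\chi_{0k}\widehat{g_k}=\xi_k^{-2}\,\psi(\xi'/\xi_k)\bigotimes_{i=1}^{k-1}{\rm p.v.}\,\xi_i^{-1},
\end{equation}
where $\psi\in{\rm C}^\infty_{\rm c}(\R^{k-1})$ is a multiple of $\chi_{0k}(u,1)/(1+\sum_iu_i)$. After a dilation of $x'$, its support lies in $(-1,1)^{k-1}$. For the corresponding standard integral and $\phi\in{\rm C}^\infty_{\rm c}(\R^k\setminus\{0\})$ we have, up to a nonzero constant,
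\begin{equation}\label{eq:FT}
\langle\widehat I,\phi\rangle={\rm p.v.}\int\frac{\psi(u)}{u_1\cdots u_{k-1}}\int_\R\widehat K(s)\phi(su,s)\,ds\,du .
\end{equation}
Only $s$ in a compact subset of $\R\setminus\{0\}$ contributes. There $\widehat K(s)$ is a nonzero multiple of $(\sgn s)^{k-1}s^{-2}$, by our choice of kernel. The substitution $\xi'=su$ produces a second factor $(\sgn s)^{k-1}$. So \eqref{eq:FT} is a nonzero multiple of \eqref{eq:piece} applied to $\phi$.

After these integrals are subtracted from $g_k$, the remainder has Fourier transform supported at the origin. It is a polynomial of growth $O(|x|\log|x|)$, hence affine. Taking real parts makes each $\psi$ real.
\end{proof}

\begin{lemma}\label{lem:restrict}
Let $k\ge2$ and $h\in\PP_k\setminus\PP_{k-1}$ on $\R^d$. There is a $k$-dimensional subspace $E$ such that the Fourier transform of $h|_E$ is not supported in a finite union of hyperplanes.
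\end{lemma}

\begin{proof}
Let $F\in\PP_k$ be defined on $\R^k$. A function that is invariant along a line has Fourier transform supported in a hyperplane. So, by Lemma \ref{lem:rep}, $\widehat F$ agrees with a rational function $\mathcal R[F]$ off finitely many hyperplanes through the origin. If $F\in\PP_{k-1}$, then $\mathcal R[F]=0$.

We claim the converse. If $\mathcal R[F]=0$, then $\widehat F$, being of finite order, is annihilated by a product of nonzero linear forms $v_1\cdot\xi,\dots,v_q\cdot\xi$. Changing signs, we put all $v_j$ in one open half-space. Then $v_J:=\sum_{j\in J}v_j$ is nonzero for $J\ne\emptyset$. Integrating $\partial_{v_1}\cdots\partial_{v_q}F=0$ gives
\[
\sum_{J\subset\{1,\dots,q\}}(-1)^{|J|}F(x+v_J)=0 .
\]
For small $x$ we have $F(x+v_J)=F(v_J)+F_J(x)$, with $F_J$ homogeneous and piecewise linear. Hence $F=-\sum_{J\ne\emptyset}(-1)^{|J|}F_J$. The homogeneity of $F$ gives $F_J(x+sv_J)=F_J(x)+sF(v_J)$. So for $J\ne\emptyset$, $F_J$ is a linear function plus a function of $k-1$ linear forms. Thus $F\in\PP_{k-1}$.

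Now expand $h$ in the functions $g_j\circ P$ and group the terms by the kernel of $P$. This gives
\[
h=h_0+\sum_{\nu=1}^pF_\nu\circ P_\nu,\qquad h_0\in\PP_{k-1},\quad\mathcal R[F_\nu]\ne0,\quad p\ge1,
\]
where the $P_\nu:\R^d\to\R^k$ are surjective and have distinct kernels. If $T:\R^k\to\R^d$ is linear and all $P_\nu T$ are invertible, then
\begin{equation}\label{eq:signs}
\mathcal R[h\circ T](\xi)=\sum_{\nu=1}^p\sgn\det(P_\nu T)\,Q_\nu(T,\xi),\qquad Q_\nu:=\frac{\mathcal R[F_\nu]\big((P_\nu T)^{-\top}\xi\big)}{\det(P_\nu T)}.
\end{equation}
Each $Q_\nu$ is a nonzero rational function of $(T,\xi)$. It suffices to find $T$ for which \eqref{eq:signs} is nonzero, and to let $E$ be its range. This is clear if $p=1$.

If $p\ge2$, choose the first column of $T_0$ in $\ker P_1$ and outside the other kernels, and choose the other columns generically. Then $P_1T_0$ has rank $k-1$ and the other $P_\nu T_0$ are invertible. So near $T_0$ there are two open sets on which the signs in \eqref{eq:signs} are constant and differ only for $\nu=1$. If \eqref{eq:signs} vanished on both, subtracting the two rational identities would give $Q_1=0$.
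\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:threshold}]
Here constants may depend on $\eps$. Let $h=h_f$, and note that $d\ge2$. There are finitely many nonzero vectors $z_j$ with
\[
\sum_jz_j=0,\qquad\sum_j|z_j|=1,\qquad\sum_jh(z_j)>\eps .
\]
Otherwise $x\mapsto\inf\{\sum_j(\eps|z_j|-h(z_j)):\sum_jz_j=x\}$ would be finite and sublinear. By the Hahn--Banach theorem it would dominate a linear function $-w\cdot x$. Then $h(x)-w\cdot x\le\eps|x|$ for all $x$, and oddness would give $\delta(f)\le\eps$.

Fix $\gamma>0$ and a neighborhood $\mathcal U$ of the identity in ${\rm SO}(d)$ such that $\sum_jh(Uz_j)\ge\eps+2\gamma$ for $U\in\mathcal U$. Suppose that $N=\ell+\sum_{i=1}^nc_i|a_i\cdot x+b_i|$, with $|a_i|=1$, has error at most $\eps(1+|x|)$ on $B_R$. Put
\[
G(t):=\frac12\sum_j\big(N(tUz_j)-N(-tUz_j)\big).
\]
Then $\gamma t\le G(t)\le Ct$ for $t_0\le t\le R$, where $t_0$ and $C$ are independent of $N$, $U$ and $R$. So $G$ is constant on no interval $[t,\Gamma t]\subset[t_0,R]$, where $\Gamma:=2C/\gamma$.

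The odd part of $s\mapsto|s+b|$ is $s\sgn b$ for $|s|\le|b|$ and $b\sgn s$ for $|s|\ge|b|$. Recall that $\sum_jz_j=0$. It follows that $\ell$ and the units with $b_i=0$ contribute nothing to $G$. Any other unit contributes $0$ for $t\le|b_i|$, and a constant for $t\ge|b_i|/\min_j|a_i\cdot Uz_j|$.

The interval between these two values has logarithmic length at most $\sum_j\log(1/|a_i\cdot Uz_j|)$. The Haar average of this sum over $\mathcal U$ is bounded independently of $a_i$. So for some $U$ these intervals have total logarithmic length at most $Cn$. The rest of $[t_0,R]$ consists of at most $n+1$ intervals on which $G$ is constant. Hence $\log(R/t_0)\le Cn+(n+1)\log\Gamma$.
\end{proof}

For the sharp exponent we need two lemmas. The first says that each scale needs its own units, however many units there are at other scales.

\begin{lemma}\label{lem:scale}
Let $h$ be a function on $\R^k$ that is an affine function plus a finite sum of functions $I\circ P$. Here each $P:\R^k\to\R^j$ is linear, $2\le j\le k$, and each $I$ is a standard integral with kernel $L$. Assume that $\widehat h$ is not supported in a finite union of hyperplanes. If $N\in\X$ has at most $m$ units with $\frac12<|b_i|/|a_i|<2$, then
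\[
\|A(h-N)\|_{L^2(\Sp^k)}\ge c\,(m+1)^{-\frac{k+3}{2k}} .
\]
\end{lemma}

\begin{proof}
Replace each $I$ by $I_\eta$, and normalize the directions by means of $L(\lambda t)=\lambda L(t)+\lambda t\log|\lambda|$. We obtain
\[
h_\eta(x)=\ell_\eta(x)+\int_{\Sp^{k-1}}L(a\cdot x)\,d\mu_\eta(a),
\]
where $\ell_\eta$ is affine and $\mu_\eta$ is a finite odd measure. By \eqref{eq:trunc},
\begin{equation}\label{eq:heta}
|h(x)-h_\eta(x)|\le C\eta^{1/3}(1+|x|)\log(2+|x|).
\end{equation}
A term with $P$ not invertible contributes a measure carried by a fixed hyperplane. Hence there are a finite union $Z$ of hyperplanes through the origin and a continuous odd function $\rho$ on $\Sp^{k-1}\setminus Z$ with the following property: on each compact subset of $\Sp^{k-1}\setminus Z$ we have $d\mu_\eta=\rho\,da$ for small $\eta$. If $\rho=0$, then $\widehat h$ is supported in $Z$ by \eqref{eq:heta}. So $\rho\ge c>0$ on some open cap $V$ whose closure misses $Z$. Put
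\[
\Omega:=\{(a,b)\in\Sp^k\,:\,a/|a|\in V,\ \tfrac12<b/|a|<2\}.
\]

The set $\Omega$ contains $2(m+1)$ disjoint closed caps of radius $c(m+1)^{-1/k}$. At least $m+1$ of them contain none of the points $\pm(a_i,b_i)/|(a_i,b_i)|$. Put a rescaled copy of a fixed nonnegative bump of height one in each of these caps, and extend the sum to an even function $\varphi$. Then
\[
\int_\Omega\varphi\ge c,\qquad\|\varphi\|_{H^s}\le C_s(m+1)^{s/k}.
\]
The second bound is clear for integers $s$ and follows by interpolation for all $s\ge0$. Write $\varphi=\mathcal C\Psi$ as in \eqref{eq:cos}, which extends $\varphi$ homogeneously to $\R^{k+1}$. Then $\|\Psi\|_{L^2}\le C(m+1)^{(k+3)/(2k)}$.

Define $\Phi(g):=\int_{\Sp^k}(Ag)\Psi$. The function $A[(1+|x|)\log(2+|x|)]$ is $O(\log(e/|t|))$, hence integrable. This justifies the limits and exchanges of integrals below. We have $\Phi(|a\cdot x+b|)=\varphi(a,b)$. Since $\varphi$ vanishes near $(0,1)$,
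\[
\Phi(1)=\varphi(0,1)=0,\qquad\Phi(a\cdot x)=\lim_{s\to0}\frac{\varphi(sa,1)-\varphi(0,1)}s=0 .
\]
Therefore $\Phi(N)=0$. Letting $\eta\to0$ in \eqref{eq:L}, we get for $|a|=1$
\[
\Phi(L(a\cdot x))=\frac12\int_{1/2}^2\big(\varphi(-a,b)-\varphi(a,b)\big)\frac{db}b .
\]
Integrating against $\mu_\eta$ and using \eqref{eq:heta}, we find
\[
-\Phi(h)=\int_V\int_{1/2}^2\rho(a)\varphi(a,b)\frac{db}b\,da\ge c .
\]
Thus $c\le|\Phi(h-N)|\le\|A(h-N)\|_{L^2}\|\Psi\|_{L^2}$.
\end{proof}

Lemma \ref{lem:scale} involves the error on the whole space. The second lemma allows us to apply it when the error is known only on a ball.

\begin{lemma}\label{lem:ext}
Let $k\ge2$ and $n\ge1$, and let $N\in\X_n$ on $\R^k$ satisfy $|N|\le1$ on $B_1$. By replacing some units of $N$ with affine functions, one obtains a network $N'$ such that
\[
N'=N\ \text{ on }B_{c/n},\qquad|N'(x)|\le Cn^4(1+|x|)\ \text{ on }\R^k .
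\]
The constants depend only on $k$.
\end{lemma}

\begin{proof}
With positive probability, a random unit vector $v$ satisfies $|a_i\cdot v|\ge c|a_i|/n$ for all $i$. So after a rotation, and after merging units with the same hyperplane, we can write
\[
N(x)=\ell(x)+\sum_ic_i\ReLU(x_k-\alpha_i(x')).
\]
Here the $\alpha_i$ are distinct affine functions with $|\nabla\alpha_i|\le C_0n$, and $C_0\ge1$.

Put $\varrho:=1/(8C_0n)$ and $\varrho':=c_0n^{-3}$, with $c_0$ small. By comparing volumes, we find $z\in\R^{k-1}$ with $|z|\le\varrho/2$ such that the ball $D:=\{|x'-z|\le\varrho'\}$ misses all the sets $\{\alpha_i=\alpha_j\}$, $i\ne j$. Choose $t_-\in[-\frac34,-\frac12]$ and $t_+\in[\frac12,\frac34]$ at distance at least $1/(10n)$ from every $\alpha_i(z)$. For small $c_0$ we have $|\alpha_i-t_\pm|>\varrho'$ on $D$, and the connected set
\[
\Sigma:=\big(D\times[t_--\varrho',t_++\varrho']\big)\cup\{|x'|\le\varrho,\ |x_k|\le\tfrac14\}
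\]
satisfies $B_\varrho\subset\Sigma\subset B_1$. Keep the units with $t_-<\alpha_i(z)<t_+$. The hyperplane of any other unit misses $\Sigma$, and we replace that unit by the affine function which agrees with it on $\Sigma$. This defines $N'$, and $N'=N$ on $\Sigma$.

Number the remaining units so that $\alpha_1<\dots<\alpha_p$ on $D$. Let $\ell_0$ be the affine term of $N'$, and put $\ell_j:=\ell_0+\sum_{i\le j}c_i(x_k-\alpha_i(x'))$. Let $H_j$ be the indicator of $\{x_k>\alpha_j(x')\}$, with $H_0:=1$ and $H_{p+1}:=0$. Summation by parts gives, on all of $\R^k$,
\[
N'=\sum_{j=0}^p\ell_j\,(H_j-H_{j+1}).
\]
We bound each term by $Cn^3(1+|x|)$. The affine functions $\ell_0$ and $\ell_p$ agree with $N$ on the balls of radius $\varrho'$ about $(z,t_-)$ and $(z,t_+)$, respectively. This gives the bound for $j=0$ and $j=p$.

Let $0<j<p$. The affine functions $\ell_j(x',\alpha_j(x'))$ and $\ell_j(x',\alpha_{j+1}(x'))$ of $x'$ are bounded by $1$ on $D$. Hence they are bounded by $Cn^3(1+|x'|)$ everywhere. Wherever $H_j\ne H_{j+1}$, the coordinate $x_k$ lies between $\alpha_j(x')$ and $\alpha_{j+1}(x')$. There $\ell_j(x)$ is a convex combination of these two values.
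\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Take $E$ from Lemma \ref{lem:restrict}, identify it isometrically with $\R^k$, and put $h:=h_f|_E$. Since $h$ is an odd element of $\PP_k$, Lemma \ref{lem:rep} shows that it satisfies the hypotheses of Lemma \ref{lem:scale}.

Let $R\ge\eps^{-65}$ and $n:=\max(W(f,\eps,R),1)$. We may assume $n\le\eps^{-2}\log R$. Restrict an optimal network to $E$ and take its odd part $N_1\in\X_{2n}$. As $f-f_\infty$ is bounded, $|N_1-h|\le C+\eps|x|$ on $B_R$. Lemma \ref{lem:ext}, applied to $N_1(Rx)/(CR)$, yields $N_2\in\X_{2n}$ with
\[
N_2=N_1\ \text{ on }B_{cR/n},\qquad|N_2(x)|\le Cn^4(R+|x|)\le Cn^5|x|\ \text{ off }B_{cR/n}.
\]

There are at least $c\log R$ powers of $4$ in $[R^{1/4},R^{1/2}]$. So for one of them, say $r$, the number $m$ of units of $N_2$ with $r/2<|b_i|/|a_i|<2r$ satisfies $m\le Cn/\log R$. Put $N_3(x):=N_2(rx)/r$.

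Since $h$ is homogeneous and $r\ge1/\eps$, we have $|N_3-h|\le C\eps(1+|x|)$ for $|x|\le cR/(nr)$. Elsewhere $|N_3-h|\le Cn^5|x|$. On $\Sp^k$ the latter region lies in the belt $|t|\le CnR^{-1/2}$. Therefore
\[
\|A(h-N_3)\|_{L^2}\le C\eps+Cn^6R^{-1/4}\le C\eps+C\eps^{-12}R^{-1/5}\le C\eps .
\]
Lemma \ref{lem:scale} gives $m+1\ge c\eps^{-2k/(k+3)}$. For small $\eps$ it follows that $n\ge c\eps^{-2k/(k+3)}\log R>1$, so $n=W(f,\eps,R)$ and the bound is proved.
\end{proof}

\subsection{Upper bounds}

We use the partial coloring theorem of Lovett and Meka \cite[Theorem 4]{LM} in the following form. Let $v_1,v_2,\ldots\in\R^n$ and $\lambda_1,\lambda_2,\ldots\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le n/16$. Then there is $\chi\in[-1,1]^n$ such that $|\chi\cdot v_j|\le\lambda_j|v_j|$ for all $j$, and at least $n/2$ coordinates of $\chi$ are $\pm1$. The theorem is stated in \cite{LM} for finitely many vectors and with coordinates arbitrarily close to $\pm1$. Our form follows by compactness.

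Without its last factor, the next estimate is that of \cite{Mat,Siegel}. That factor makes the errors of different scales summable.

\begin{lemma}\label{lem:quad}
Let $p\ge2$, $\beta:=\frac{p+3}{2p}$ and $\gamma:=\frac1{2p}$. Let $w$ be measurable on $[0,1]^p$ with $|w|\le1$, and let $m\ge1$. There is a signed measure $\nu$ of total variation at most $1$, supported on at most $Cm$ points of $[0,1]^p$, which agrees with $w\,du$ on affine functions and satisfies
\[
\Big|\int|y_0+u\cdot y|\,(d\nu-w\,du)\Big|\le Cm^{-\beta}|y|_\infty\big(\tau(y)+m^{-1/p}\big)^\gamma
\]
for all $y_0\in\R$ and $y\in\R^p\setminus\{0\}$. Here $\tau(y):=\min_{1\le i\le p}|y_i|/|y|_\infty$, and $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Treating the positive and negative parts separately, we assume $w\ge0$. Call a finitely supported positive measure \emph{$l$-regular} if it has the same first moments as $w\,du$ and gives the same mass to each dyadic cube of side $2^{-l}$. Such a measure is also $l'$-regular for $0\le l'\le l$. Let $C_1$ be a large constant. For $M\ge C_1$, let $l(M)$ be the largest integer $l$ with $C_12^{lp}\le M$.

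Suppose that $\nu=\sum_\alpha c_\alpha\delta_{u_\alpha}$ has $M\ge C_1$ atoms and is $l$-regular, where $l=l(M)$. We construct an $l$-regular $\nu'$ with at most $7M/8$ atoms such that $e(y_0,y):=\int|y_0+u\cdot y|\,d(\nu'-\nu)$ satisfies
\begin{equation}\label{eq:step}
|e(y_0,y)|\le CM^{-\beta}|y|_\infty\big(\tau(y)+M^{-1/p}\big)^\gamma .
\end{equation}
This suffices. Indeed, start by moving the mass of each dyadic cube of side $2^{-l_0}$ to its barycenter. The result is $l_0$-regular and has at most $2^{l_0p}$ atoms. Its error $C2^{-l_0}|y|_\infty$ is negligible for large $l_0$. Then repeat the construction as long as $M\ge C_1m$. The errors \eqref{eq:step} are dominated by a geometric series.

Let $J$ index the $\lceil M/2\rceil$ lightest atoms, so that $c_\alpha\le2/M$ for $\alpha\in J$. We take
\[
\nu':=\nu+\sum_{\alpha\in J}\chi_\alpha c_\alpha\delta_{u_\alpha},\qquad\chi\in[-1,1]^J .
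\]
For $i\ne j$ in $\{1,\dots,p\}$ and each integer $0\le q\le l/(2p)$, consider the $p$-dimensional box
\[
D:=\{(y_0,y)\,:\,|y_0|\le p,\ y_j=|y|_\infty=1,\ |y_i|\le2^{-2pq}\}.
\]
For $r\ge0$, let $G_r$ be the grid of mesh $s_r:=2^{-l-q-r}$ in $D$. It has at most $C2^{(l-q+r)p}$ points. Let $\Pi_r$ be piecewise multilinear interpolation on $G_r$. We apply the partial coloring theorem to the following linear forms in $\chi$:
\begin{enumerate}
\item the $2^{lp}+p$ forms whose vanishing makes $\nu'$ $l$-regular, with $\lambda=0$;
\item the values of $e$ on $G_0$, for every box $D$, with $\lambda=0$;
\item the values of $e-\Pi_{r-1}e$ on $G_r$, for every box $D$ and every $r\ge1$, with $\lambda=4\sqrt{(p+1)r}$.
\end{enumerate}
The sum of the numbers $\exp(-\lambda^2/16)$ is at most
\[
C2^{lp}+C\sum_{q,r\ge0}2^{(l-q+r)p}2^{-(p+1)r}\le C2^{lp},
\]
which is at most $|J|/16$ if $C_1$ is large. So the theorem provides $\chi$. Changing its sign if necessary, we may assume that at least $M/8$ of its coordinates equal $-1$. Then $\nu'$ has at most $7M/8$ atoms.

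Consider the form (3) at a point $(y_0,y)\in G_r$. The coefficient of $\chi_\alpha$ has size at most $Cc_\alpha s_r$. It vanishes unless $|y_0+u_\alpha\cdot y|\le Cs_r$, because interpolation reproduces affine functions. As $y_j=1$ and $s_r\le2^{-l}$, this slab meets at most $C2^{l(p-1)}$ dyadic cubes of side $2^{-l}$. So it has $\nu$-mass at most $C2^{-l}$. The coefficient vector therefore has Euclidean norm at most $Cs_rM^{-1/2}2^{-l/2}$.

We have $\Pi_0e=0$ and $\Pi_re-\Pi_{r-1}e=\Pi_r(e-\Pi_{r-1}e)$, while $\Pi_re\to e$ uniformly on $D$. Hence
\[
\sup_D|e|\le C\sum_{r\ge1}\sqrt r\,s_rM^{-1/2}2^{-l/2}\le CM^{-\beta}2^{-q}.
\]
To deduce \eqref{eq:step}, note that $e$ is even and homogeneous, so we may assume $y_j=|y|_\infty=1$. If $|y_0|>p$, then $e(y_0,y)=0$ by (1). Otherwise choose $i\ne j$ with $|y_i|=\tau(y)$, and the largest $q\le l/(2p)$ with $\tau(y)\le2^{-2pq}$. Then $(y_0,y)\in D$ and $2^{-q}\le2\max(\tau(y),2^{-l})^\gamma$.
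\end{proof}

\begin{lemma}\label{lem:upper}
Let $I$ be a standard integral on $\R^k$, let $0<\eps\le\frac12$, and let $R\ge1$.
\begin{enumerate}
\item If the kernel is $L$, then $W(I,\eps,R)\le C\eps^{-\frac{2k}{k+3}}\log(R/\eps)$.
\item If the kernel is $|\cdot|$ and $k\ge3$, then $W(I,\eps,R)\le C\eps^{-\frac{2(k-1)}{k+2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X:=1+|x|$. It suffices to reach the error $C\eps X$ on $B_R$. Put $\Lambda:=\lceil3\log_2(1/\eps)\rceil$ and $\eta:=2^{-\Lambda}$, so that $\eta\le\eps^3$.

(1) Take $p=k$ in Lemma \ref{lem:quad}, and put $m:=\lceil\eps^{-1/\beta}\rceil$. By \eqref{eq:scale} and \eqref{eq:trunc},
\[
I(x)=I_\eta(x)+|z_\eta|L(\theta\cdot x)+O(\eps X)
\]
for some unit vector $\theta$, and $|z_\eta|\le C\eps$. Linear interpolation of $L$ at $0,\pm1,\pm2,\pm4,\dots$ has error $O(1+|t|)$. So the middle term is approximated on $B_R$ to within $C\eps X$ by $C\log(2R)$ units. By \eqref{eq:L}, up to a linear function and an error $C\eta\Lambda^{k-1}\le C\eps$, the function $I_\eta$ equals
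\[
\int_{\min|u_i|>\eta}\int_\eta^\infty\sigma(u\cdot x'+x_k,b)\frac{\psi(u)}{u_1\cdots u_{k-1}b}\,db\,du .
\]
The integrand vanishes for $b\ge k|x|$. So for $x\in B_R$ it is enough to integrate over the boxes
\[
u_i=\pm2^{-l_i}(1+v_i)\quad(1\le i\le k-1),\qquad b=2^j(1+v_k),\qquad v\in[0,1]^k,
\]
with integers $1\le l_i\le\Lambda$ and $-\Lambda\le j\le\log_2(kR)$. In the variable $v$, the density on each box is bounded by $\|\psi\|_\infty$.

Put $l:=\max_il_i$. For given $j$ and $l$ there are at most $Cl^{k-2}$ boxes. On each of them, replace the density by the measure of Lemma \ref{lem:quad}, with $\lceil ml^{-k}\rceil$ in place of $m$. Each atom costs two units, so the resulting width is at most
\[
C(m+\Lambda^{k-1})\log(R/\eps)\le Cm\log(R/\eps).
\]

Fix $x\in B_R$, and let $e$ be the error made on one box. If $2^j>kX$, the integrand vanishes on the box and $e=0$.

The quadrature is exact on affine functions of $v$, and $|\sigma(t,b)-t|\le b$. So $|e|\le C2^j$ always. The boxes with $2^j<\eta X$ therefore contribute at most $C\eta\Lambda^{k-1}X\le C\eps X$ in total.

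There remain at most $C\Lambda$ values of $j$, those with $\eta X\le2^j\le kX$. We write $u\cdot x'+x_k\pm b=y_0+v\cdot y$, where $y_i=\pm2^{-l_i}x_i$ for $1\le i<k$ and $y_k=\pm2^j$. Then
\[
|y|_\infty\le kX,\qquad\min_{1\le i\le k}|y_i|\le\min(2^{-l}X,2^j)\le X(2^{j-l}/X)^{1/2}.
\]
The bound in Lemma \ref{lem:quad} is increasing in each of $|y|_\infty$ and $\min_i|y_i|$. Hence
\[
|e|\le C\eps X\,l^{C}\Big((2^{j-l}/X)^{\gamma/2}+m^{-\gamma/k}\Big).
\]
Summing over these boxes gives at most $C\eps X(1+\Lambda^Cm^{-\gamma/k})$. This is at most $C\eps X$, because $\Lambda\le C\log m$.

(2) Take $p=k-1$ and again $m:=\lceil\eps^{-1/\beta}\rceil$. Now $|I-I_\eta|\le C\eps X$. We discretize $I_\eta$ on the same boxes in $u$, with the same numbers of atoms and without the variable $b$. The width is at most $C(m+\Lambda^{k-1})\le Cm$. On each box $|y|_\infty\le X$ and $\min_i|y_i|\le2^{-l}X$, and the error is zero if $y=0$. So $|e|\le C\eps X\,l^C(2^{-\gamma l}+m^{-\gamma/p})$, and these errors sum to at most $C\eps X$.
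\end{proof}

\begin{proof}[End of the proofs of Theorems \ref{thm:threshold}, \ref{thm:main} and \ref{thm:max}]
Composing with fixed linear maps and taking fixed linear combinations changes only the constants in Lemma \ref{lem:upper}. Also, $2k/(k+3)$ increases with $k$. So Lemmas \ref{lem:rep} and \ref{lem:upper} give, for every odd $h\in\PP_k$,
\begin{equation}\label{eq:odd}
W(h,\eps,R)\le C\eps^{-\frac{2k}{k+3}}\log(R/\eps)\qquad(0<\eps\le\tfrac12,\ R\ge1).
\end{equation}

By Lemma \ref{lem:dist}, $W(f-h_f,\eps/2,R)$ is bounded in $R$ for every $f\in\Y$. Together with \eqref{eq:odd} for $h=h_f$, this proves the upper bound in Theorem \ref{thm:main}.

For Theorem \ref{thm:threshold}, interpolate $h_f$ linearly on a fine simplicial fan and take the odd part. This gives an odd $h\in\PP_d$ with $\|h_f-h\|_\Y\le\eps/4$, and we apply \eqref{eq:odd} to $h$.

Finally, let $f=\max(0,x_1,\dots,x_d)$ and $k=2\lfloor d/2\rfloor$. By \eqref{eq:alt}, $h_f\in\PP_k$. The restriction of $f$ to the first $k$ coordinates is $\max(0,x_1,\dots,x_k)$. So the restriction of $h_f$ is $2^{-k}g_k$ plus an element of $\PP_{k-1}$. Since $\mathcal R[g_k]\ne0$, we have $h_f\notin\PP_{k-1}$. Thus $k$ is the integer of Theorem \ref{thm:main}, and the lower bound follows.

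By \eqref{eq:alt} again, $f$ is a combination of linear functions and functions $g_j\circ P$ with $j\le d$. The terms with $j$ even are covered by \eqref{eq:odd}, and $g_1(x)=|x|$ is a single unit. For odd $j\ge3$ we have $j-1\le k$, so Lemma \ref{lem:upper}(2) bounds the width by $C\eps^{-2k/(k+3)}$. Hence the upper bound in \eqref{eq:main} holds for all $R\ge1/\eps$.
\end{proof}

\begin{remark}
The restriction to even $k$ is special to piecewise linear targets. Let $d\ge2$, and let $h$ be odd, homogeneous, smooth off the origin and not linear. Off the origin, $\widehat h$ is smooth, odd, positively homogeneous of degree $-d-1$ and not identically zero. Take a partition of unity $(\chi_i)$ on projective space, subordinate to the sets $\{\xi_i\ne0\}$. By \eqref{eq:FT}, $\chi_d\widehat h$ is the Fourier transform, off the origin, of a standard integral with kernel $L$, up to a dilation of $x'$. Its $\psi(u)$ is a multiple of $u_1\cdots u_{d-1}(\chi_d\widehat h)(u,1)$. The other pieces are treated by permuting the coordinates.

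Lemmas \ref{lem:scale}, \ref{lem:ext} and \ref{lem:upper} now apply with $k=d$. So, whatever the parity of $d$, the width $W(h,\eps,R)$ has exact order $\eps^{-2d/(d+3)}\log R$ for small $\eps$ and $R\ge\eps^{-65}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bach} F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. {\bf 18} (2017), no. 19, 1--53.

\bibitem{BHK} S. Bamberger, R. Heckel and F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, arXiv:2308.02836.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math. {\bf 162} (1989), 73--141.

\bibitem{Cybenko} G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems {\bf 2} (1989), 303--314.

\bibitem{Funahashi} K. Funahashi, On the approximate realization of continuous mappings by neural networks, Neural Networks {\bf 2} (1989), 183--192.

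\bibitem{GS} I. M. Gel'fand and G. E. Shilov, {\em Generalized Functions}, Vol. 1, Academic Press, 1964.

\bibitem{Groemer} H. Groemer, {\em Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge University Press, 1996.

\bibitem{HIIS} N. Hatano, M. Ikeda, I. Ishikawa and Y. Sawano, A global universality of two-layer neural networks with ReLU activations, arXiv:2011.10225.

\bibitem{HIIS2} N. Hatano, M. Ikeda, I. Ishikawa and Y. Sawano, Global universality of the two-layer neural network with the $k$-rectified linear unit, arXiv:2212.13713.

\bibitem{KPS} C. Koutschan, A. Ponomarchuk and J. Schicho, Representing piecewise-linear functions by functions with minimal arity, arXiv:2406.02421.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks {\bf 6} (1993), 861--867.

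\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. {\bf 44} (2015), 1573--1582; numbering as in arXiv:1203.5747.

\bibitem{Mat} J. Matou\v sek, Improved upper bounds for approximation by zonotopes, Acta Math. {\bf 177} (1996), 55--73.

\bibitem{MP} H. N. Mhaskar and T. Poggio, Deep vs. shallow networks: an approximation theory perspective, arXiv:1608.03287.

\bibitem{NS} A. Neufeld and P. Schmocker, Universal approximation results for neural networks with non-polynomial activation function over non-compact domains, arXiv:2410.14759.

\bibitem{vN} T. D. H. van Nuland, Noncompact uniform universal approximation, Neural Networks {\bf 173} (2024), 106181.

\bibitem{SRV} I. Safran, D. Reichman and P. Valiant, How many neurons does it take to approximate the maximum?, arXiv:2307.09212.

\bibitem{Siegel} J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

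\bibitem{WS} S. Wang and X. Sun, Generalization of hinging hyperplanes, IEEE Trans. Inform. Theory {\bf 51} (2005), 4425--4431.

\end{thebibliography}

\end{document}
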